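# Which solutions of the cavity equations describe fixed points of Belief Propagation in the stochastic block model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase diagrams of sparse inference problems are read off the solutions of a distributional cavity equation. Each solution, stable or not, is expected to describe a fixed point of Belief Propagation (BP) on a large instance. We test this expectation in the stochastic block model with equal average degrees and a positive, invertible affinity matrix. Call a solution realized if the graph carries approximate BP fixed points in which the labels and the two messages of a typical edge have the predicted joint law. Linearly stable solutions are realized. Our main result is that a linearly unstable solution is not, provided its support lies in no algebraic hypersurface. This proviso holds for all non-trivial solutions when there are two communities, for almost every affinity matrix with more communities, and for the non-trivial symmetric solutions of the symmetric model. In these cases, for almost every average degree, a non-trivial solution is realized if and only if it is stable, and every hard or hybrid-hard phase contains a solution that is not realized. The obstruction is that instability makes the Jacobian determinant of the BP equations exponentially small. One fixed point would then be surrounded by more approximate fixed points than a random graph can have.

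## I. Introduction

The statistical mechanics of Bayesian inference deals with two kinds of fixed points. Belief Propagation (BP) acts on the messages of one large graph, whereas the cavity equations act on the law of one message of an infinite tree [2,3]. Predictions for the first are obtained by solving the second.

Ricci-Tersenghi, Semerjian and Zdeborová [1] classified phase transitions through the bifurcations of the cavity equations. In their hard and hybrid-hard phases two stable branches coexist, separated by an unstable one. They expect the whole diagram to be reproduced by BP fixed points on a single sample. As evidence for the unstable branch they exhibit long plateaus of the BP dynamics, in particular for the stochastic block model (SBM) with two unequal groups.

This paper determines which branches are present on the graph, for block models with a positive, invertible affinity matrix. Under a non-degeneracy condition, the unstable ones are absent. With high probability no choice of messages comes close both to solving the BP equations and to having the edge statistics of an unstable solution. This holds even if the messages are chosen with unlimited computation and with knowledge of the hidden labels. The edge statistics include the basic assumption of the cavity method, that the two messages crossing an edge are independent given the labels. Fixed points of intermediate accuracy that violate this assumption are not excluded.

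Earlier rigorous work concerns either the tree problem [4,5,6], or the instability of the trivial solution [7,8], or the particular messages that come from a Gibbs measure [9]. The closest result we know is due to Coja-Oghlan, Cooley, Kang, Lee and Ravelomanana [10]. They show that the fraction of frozen variables in a sparse random linear system avoids the unstable root of a scalar equation, by counting fixed points of Warning Propagation and comparing their weight with the known nullity. An argument of this kind shows that a solution does not dominate. It cannot show that the solution is absent, and a saddle point is not expected to dominate anyway.

It is also known that the de Almeida–Thouless instability [11] goes with a failure of BP to converge [12]; on trees this is the question of endogeny [13]. Non-convergence, however, is just what a repulsive fixed point would produce.

Several tools are borrowed. Counting fixed points with a Jacobian goes back to the study of the TAP equations [14,15], where Plefka's condition [16] plays the role of our stability condition. The combination of Gaussian smoothing with an entropy count on a random graph comes from Backhausz and Szegedy [17], and the count uses coloured configuration models as in [18]. The link between the Jacobian of BP and the Bethe Hessian is due to Watanabe and Fukumizu [19].

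Sec. II states the results and Sec. III studies perturbations on the tree. Secs. IV and V prove that an unstable solution has a density and an exponentially small Jacobian. Sec. VI deduces the main theorem, using a counting lemma proved in the Appendix. Sec. VII treats the phase diagram as a whole, and Sec. VIII concludes.

## II. Cavity equations and main results

### A. The model and Belief Propagation

Fix $q\ge2$, a positive probability vector $\pi$ on $\{1,\dots,q\}$, and a degree $c>1$. Fix also a stochastic matrix $M$ that is reversible for $\pi$. **Throughout, $M$ is invertible and has positive entries.**

The vertices $1,\dots,n$ receive independent labels $\sigma_i\sim\pi$. Given the labels, each edge $ij$ is present independently with probability $cM_{\sigma_i\sigma_j}/(n\pi_{\sigma_j})$. The graph converges locally to a Poisson($c$) Galton–Watson tree on which labels are broadcast by $M$. We write $d_i$ for the degree of $i$, and "w.h.p." for "with probability tending to one".

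Messages belong to $V=\mathbb R^q/\mathbb R\mathbf 1$, a Euclidean space of dimension $r=q-1$. Products, exponentials and logarithms of vectors are componentwise. For a positive matrix $T$ let $f_T(x)=\log(Te^x)\in V$. The map $f=f_M$ is a bounded local diffeomorphism with bounded derivatives, and $f(0)=0$. The BP equations are
$$x_{i\to j}=F_{i\to j}(x):=\sum_{k\in\partial i\setminus j}f(x_{k\to i}).\tag{1}$$
We measure their violation by $\mathrm{err}(x)=n^{-1}\sum_e\min(1,|x_e-F_e(x)|)$, where $e$ runs over directed edges. The reversal of $e$ is $\bar e$.

### B. Solutions and their stability

Identify $x$ with $\ell=e^x/(\pi\cdot e^x)$, an interior point of the simplex $\Omega=\{\ell\ge0:\pi\cdot\ell=1\}$. Functions on $\Omega$ are extended homogeneously with degree one. Let $\mathcal M$ be the compact convex set of laws on $\Omega$ with mean $\mathbf 1$. The cavity recursion of [1,3] is the continuous map $\Phi_c:\mathcal M\to\mathcal M$ given by
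$$\langle\Phi_c(Q),g\rangle=\mathbb E\,g\Big(\prod_{k=1}^{m}M\ell^k\Big),\qquad m\sim\mathrm{Poisson}(c),\quad \ell^k\sim Q\text{ independent}.$$

A *solution* is a fixed point $P$ of $\Phi_c$. It is carried by the interior of $\Omega$, so we also regard it as a law on $V$. Its conditional versions $P_\sigma=\ell_\sigma P$ are equivalent to $P$ and satisfy
$$X^\sigma\overset{\rm d}=\sum_{k=1}^{m}f(X_k^{\sigma_k}),\qquad X^\sigma\sim P_\sigma,\quad\sigma_k\sim M_{\sigma\cdot}.\tag{2}$$
The *trivial* solution is $\delta_{\mathbf 1}$, that is $x=0$.

Let $K_Qg(\ell)=\int g(\ell'\,M\ell)\,Q(d\ell')$. This operator preserves affine functions and convex functions. Differentiating along the segment of Poisson intensities from $cQ$ to $c'Q'$ gives
$$\langle\Phi_{c'}(Q')-\Phi_c(Q),g\rangle=\langle Q'-Q,\,cK_{\bar Q}g\rangle+(c'-c)\langle Q'-\delta_{\mathbf 1},K_{\bar Q}g\rangle,\tag{3}$$
where $\bar Q$ is the average output law along the segment.

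The linearized recursion at a solution $P$ is therefore the adjoint of $L=cK_P$. We define $\kappa(P)$ as the spectral radius of $L$ on $C^2(\Omega)$ modulo affine functions. The solution is *stable*, *marginal* or *unstable* according as $\kappa<1$, $\kappa=1$ or $\kappa>1$. For the trivial solution $\kappa=c\theta_2^2$, where $\theta_2$ is the second eigenvalue of $M$ in modulus. This gives the Kesten–Stigum threshold $c_{\rm KS}=\theta_2^{-2}$.

We call $P$ *non-degenerate* if no non-zero homogeneous polynomial in $\ell$ vanishes on its support.

### C. Main results

The cavity method predicts that $(\sigma_i,\sigma_j,x_{i\to j},x_{j\to i})$, at a random directed edge, has the law
$$\Pi_P(\sigma,\tau,dx,dx')=\pi_\sigma M_{\sigma\tau}\,P_\sigma(dx)P_\tau(dx').$$
An *$\varepsilon$-realization* of $P$ is a family of messages with $\mathrm{err}(x)\le\varepsilon$ whose empirical edge law is within Prokhorov distance $\varepsilon$ of $\Pi_P$. We say that $P$ is *realized* if for every $\varepsilon>0$ an $\varepsilon$-realization exists w.h.p.

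**Theorem 1.** Every stable solution is realized.

**Theorem 2.** Let $P$ be an unstable, non-degenerate solution. There is $\varepsilon>0$ such that w.h.p. no $\varepsilon$-realization of $P$ exists.

Some hypothesis besides instability is needed, since $x=0$ realizes the trivial solution at every degree. Consider the following two settings.

- **(A)** $M$ has no invariant rational subspace in $V$ other than $0$ and $V$. This always holds for $q=2$. There are countably many rational subspaces, so for any $q$ and $\pi$ it holds for Lebesgue-almost every reversible $M$.
- **(B)** The model is invariant under all permutations of the labels, and only invariant solutions are considered.

**Theorem 3.** Assume (A) or (B).

(a) Every non-trivial solution is non-degenerate.

(b) For almost every $c$ no solution is marginal. For these $c$, a non-trivial solution is realized if and only if it is stable.

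(c) For these $c$, suppose there are two distinct solutions, not counting the trivial one when $c>c_{\rm KS}$. Then there is a non-trivial unstable solution, and it is not realized.

Let us comment on these statements.

- The hypothesis of (c) holds in every hard or hybrid-hard phase of [1]. There the algorithmic and the optimal solutions differ, and above $c_{\rm KS}$ both are non-trivial. It also holds whenever tree reconstruction is possible below $c_{\rm KS}$, which is known to happen in (B) for $q\ge5$ [4,5].
- Start BP from independent messages $x_{i\to j}\sim P_{\sigma_i}$, with $P$ as in Theorem 2. At each fixed time the edge law tends to $\Pi_P$, while $\mathrm{err}>\varepsilon$ w.h.p. The accuracy thus shows a plateau although the messages keep moving. A plateau is not in itself evidence for a fixed point.
- In practice one adds to (1) a field $h$, common to all vertices, which accounts for the non-edges [1,2]. This does not affect Theorem 2. Vertices of degree one send the message $h$, and the only atom of $P$ is at $0$ by Proposition 4. So $h$ must tend to $0$ with $\varepsilon$.

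## III. Propagation of perturbations on the tree

### A. Products of transfer matrices

The letter $C$ denotes constants that may change from line to line. For a positive matrix let
$$\omega(T)=\max\log\frac{T_{\sigma\tau}T_{\sigma'\tau'}}{T_{\sigma\tau'}T_{\sigma'\tau}}.$$
This is the diameter of the range of $f_T$ in the oscillation norm. It is invariant under transposition and under multiplication by positive diagonal matrices. By Birkhoff's theorem [20], $f_T$ is Lipschitz in that norm with constant $\tanh(\omega(T)/4)$. Put $b=\tanh(\omega(M)/4)<1$.

We also have $|D^2f_T|\le C\omega(T)$. Indeed, the Hessian of the $\sigma$-th component is the covariance matrix of the law proportional to $T_{\sigma\tau}e^{x_\tau}$, and these $q$ laws differ by at most $C\omega(T)$.

Let $Q\in\mathcal M$ be carried by the interior of $\Omega$. Let $T_t=D_1M\cdots D_tM$, where the $D_k$ are diagonal with independent diagonals of law $Q$. Then $(cK_Q)^tg(\ell)=c^t\,\mathbb Eg(T_t\ell)$ and $\omega(T_t)\le Cb^t$. Set
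$$Z(T)=\pi\cdot T\mathbf 1,\qquad S_t=c^t\,\mathbb E\big[Z(T_t)\,\omega(T_t)^2\big],\qquad S_0=1.$$
Write $\|g\|_2=\sup_\Omega|\nabla^2g|$ and $\|g\|_3=\|g\|_2+\sup_\Omega|\nabla^3g|$.

**Lemma 1.** With $L=cK_Q$ and $C$ depending only on $\pi$ and $M$,
$$\|L^tg\|_2\le CS_t\|g\|_2,\qquad \|L^tg\|_3\le CS_t\big(b^t\|g\|_3+\|g\|_2\big).\tag{4}$$
If $Q=P$ is a solution, then $\kappa(P)=\lim S_t^{1/t}$. This is also the spectral radius of $L$ for $\|\cdot\|_3$.

*Proof.* Let $T=T_t$, $v=T^{\mathsf T}\pi$ and $\varphi(\ell)=T\ell/(v\cdot\ell)\in\Omega$. Since $T$ ends with $M$, every $v_\sigma$ is within a constant factor of $Z(T)$. The Hessian of $\ell\mapsto g(T\ell)$ in direction $u$ is
$$(v\cdot\ell)\,\nabla^2g(\varphi(\ell))\big[D\varphi(\ell)u,\,D\varphi(\ell)u\big].\tag{5}$$
Denoting by $e_\sigma$ the basis vectors,
$$D\varphi(\ell)u=\sum_\sigma\frac{u_\sigma v_\sigma}{v\cdot\ell}\big(\varphi(e_\sigma)-\varphi(\ell)\big)=\sum_{\sigma<\tau}(\ell_\sigma u_\tau-\ell_\tau u_\sigma)\frac{v_\sigma v_\tau}{(v\cdot\ell)^2}\big(\varphi(e_\tau)-\varphi(e_\sigma)\big).\tag{6}$$
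Hence $|D\varphi|$ is everywhere comparable to $\operatorname{diam}\varphi(\Omega)$, and $|D^2\varphi|\le C\operatorname{diam}\varphi(\Omega)$. This diameter is at most $C\omega(T)$, which gives (4).

If $D_1=I$, then $\varphi(\Omega)$ lies in a fixed compact subset of the interior, and its diameter is at least $\omega(T)/C$. For a solution this event has probability at least $e^{-c}$. Conditioning on it does not change $\mathbb E[Z\omega^2]$, because $\omega$ does not depend on $D_1$ and $\mathbb ED_1=I$. Taking $g=|\ell|^2$ on $\Omega$ therefore gives $\|L^tg\|_2\ge S_t/C$.

Finally, $Z$ and $\omega$ are submultiplicative up to constants on these products. So $S_{t+s}\le CS_tS_s$ and the limit exists. ∎

### B. The cavity process

Fix a solution $P$, and consider the labelled Galton–Watson tree with root $o$. By (2) we can attach messages $X_v$ to its vertices so that $X_v=\sum_{w\text{ child of }v}f(X_w)$, and so that, given the labelled tree up to depth $t$, the $X_v$ at depth $t$ are independent with laws $P_{\sigma_v}$. The messages directed away from the root are then determined by (1). We call this the *cavity process*.

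For $v$ at depth $t$ we have $X_o=f_{T_v}(X_v)$ with $T_v=D_1M\cdots D_tM$. Here $D_k$ encodes the *side message* at the $k$-th vertex of the path, that is the contribution of its children off the path. For an ancestor $u$ of $v$, let $\omega_{uv}$ be the value of $\omega$ on the product along the path from $u$ to $v$, with $\omega_{uu}=1$. It depends only on the side messages at the interior vertices of that path.

**Lemma 2.** We have $\mathbb E\sum_{|v|=t}\omega_{ov}^2=S_t$. If $\kappa>1$, then for infinitely many $t$, which we call *good*,
$$\mathbb E\sum_{|v|=|w|=t}\omega_{ou}^2\,\omega_{uv}^2\,\omega_{uw}^2\le CS_t^2,\tag{7}$$
where $u$ is the last common ancestor of $v$ and $w$.

*Proof.* There are on average $c^t$ paths of length $t$. By the Palm property of the Poisson law, the side messages along a path are, given the labels, independent with laws $P_\sigma$. Summing over the labels gives the density $Z(T_t)$ with respect to $P^{\otimes t}$. This proves the identity.

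Pairs that split at depth $t-s$ have mean number $c^{t+s}$. As $M$ is positive, the law of the labels inside the three segments is at most $C$ times that of three independent stationary chains. So the left side of (7) is at most $C\sum_{s=0}^tS_{t-s}S_s^2$.

Choose $1<\kappa_-<\kappa<\kappa_+<\kappa_-^2$, so that $S_j\le C\kappa_+^j$. The sequence $S_t\kappa_-^{-t}$ diverges. At each of its record times we have $S_s\le S_t\kappa_-^{s-t}$ for all $s\le t$, and (7) follows. ∎

### C. Proof of Theorem 1

Draw $x^0_{i\to j}\sim P_{\sigma_i}$ independently and set $x^{t+1}=F(x^t)$. For fixed $t$, local convergence shows that the edge law of $x^t$ tends to $\Pi_P$. It also shows that $\mathrm{err}(x^t)$ tends in probability to $c\,\mathbb E\min(1,|X_o-X_o'|)$. Here $X_o$ and $X'_o$ are computed from two independent draws of the messages at depth $t$, on the same labelled tree of depth $t$.

Resampling $X_v$ changes $X_o$ by at most $C\omega_{ov}$. The Efron–Stein inequality and Lemma 2 give $\mathbb E|X_o-X'_o|^2\le CS_t$, which tends to zero if $\kappa<1$. ∎

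### D. Proof of Theorem 3(a)

By (2), $P$ is equivalent to $\sum_m(f_*P)^{*m}/m!$. Hence
$$f_*P\ll P,\qquad P*P\ll P.\tag{8}$$
In particular the support of $P$ in $V$ is an additive monoid that $f$ maps into itself. Let $U$ be the smallest rational subspace containing it.

Normalize $x_q=0$. Monomials in $e^x$ are then characters of this monoid. Two monomials agree on the support exactly when they agree on $U$. Since distinct characters are linearly independent, a homogeneous polynomial in $e^x$ that vanishes on the support vanishes on $U$. It is thus enough to show that $U=V$.

Let $k$ be an integer vector of zero sum that annihilates $U$. The relation $k\cdot f(x)=0$ is a homogeneous polynomial equation in $e^x$. It holds on the support, hence on $U$. Differentiating at $0$ gives $MU\subset U$.

If $P$ is non-trivial then $U\ne0$, so $U=V$ in case (A). In case (B), $U$ is invariant under permutations, and again $U=V$. ∎

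## IV. Unstable solutions have a density

Let $p$ be the extinction probability of the Poisson($c$) tree.

**Proposition 4.** If $P$ is unstable and non-degenerate, each $P_\sigma$ is the sum of $p\,\delta_0$ and an absolutely continuous measure on $V$.

We turn the instability into an integration by parts formula, using Stein's exchangeable pairs [21]. Call a finite $V$-valued measure $\mu$ *admissible* if $\mu\ll P$ and $\operatorname{div}\mu$ is a finite measure.

*Step 1: there is a non-zero admissible measure.* Let $t$ be good and $X=X_o$. For $|v|=t$, let $X^v$ be the root message after resampling $X_v$, and let $\mathbb E_v$ be the average over $X_v$. Put
$$\Gamma=\tfrac12\sum_v(X-X^v)(X-X^v)^{\mathsf T},\qquad Y=\sum_v(X-\mathbb E_vX).$$
Exchangeability and Taylor's formula give, for bounded smooth $g$ with bounded derivatives,
$$\mathbb E[g(X)Y]=\tfrac12\,\mathbb E\sum_v\big(g(X)-g(X^v)\big)(X-X^v)=\mathbb E[\Gamma\nabla g(X)]+O(b^tS_t).\tag{9}$$

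If $v\ne w$ have last common ancestor $u$, we can write
$$X=f_A\big(h+f_{B}(X_v)+f_{B'}(X_w)\big),$$
where $A,B,B'$ are the products along the three segments and $h$ collects the other children of $u$. Thus $|X-X^v|\le C\omega_{ou}\omega_{uv}$. By the bound on $D^2f_A$, the mixed second difference of $X$ in $(X_v,X_w)$ is at most $C\omega_{ou}\omega_{uv}\omega_{uw}$.

Given the labelled tree, the operators $\partial_v=1-\mathbb E_v$ are commuting orthogonal projections. So $\mathbb E|Y|^2=\mathbb E\sum_{v,w}|\partial_v\partial_wX|^2$, and (7) yields
$$\mathbb E|Y|^2+\mathbb E|\Gamma|^2\le CS_t^2.$$

Next we show that $\mathbb E\operatorname{tr}\Gamma\ge S_t/C$. By non-degeneracy there are $q$ sets of positive $P$-measure such that any points $\ell^1,\dots,\ell^q$ taken from them form a basis of $\mathbb R^q$ with bounded inverse. For $\varphi$ as in Lemma 1, each $\varphi(e_\sigma)$ is then an affine combination of the $\varphi(\ell^k)$ with bounded coefficients. Hence
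$$\operatorname{diam}\varphi(\Omega)\le C\max_{k,k'}|\varphi(\ell^k)-\varphi(\ell^{k'})|.$$
The difference $X-X^v$ does not depend on $D_1$, so we may take $D_1=I$. Averaging over $X_v$ and its copy then shows that $|X-X^v|^2$ has conditional mean at least $\omega_{ov}^2/C$. Summing over $v$ proves the claim.

The functions $\mathbb E[\Gamma\mid X]/S_t$ and $\mathbb E[Y\mid X]/S_t$ are bounded in $L^2(P)$. Along a subsequence they have weak limits $W\ne0$ and $y$. By (9), $\int W\nabla g\,dP=\int gy\,dP$. A non-zero row $w$ of $W$ gives an admissible measure $wP$.

*Step 2: the total masses of admissible measures span $V$.* By (8), admissibility is preserved by three operations:

- multiplication by a smooth compactly supported function;
- convolution with a finite scalar measure $\ll P$;
- the push-forward $\mu\mapsto f_*(Df\,\mu)$.

Let $k$ be a zero-sum vector that annihilates all the total masses. Applying the three operations in turn to $wP$ shows that $k\cdot Df(x+x')w(x')=0$ for $P\otimes P$-almost all $(x,x')$.

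Fix a typical $x'$ with $u=w(x')\ne0$. After clearing denominators the relation is polynomial in $e^x$, so by non-degeneracy it holds for all $x$. That is,
$$\sum_\sigma k_\sigma\frac{(M(\ell u))_\sigma}{(M\ell)_\sigma}=0\quad\text{identically in }\ell.$$
The denominators are independent linear forms. If $k_\sigma\ne0$, the $\sigma$-th numerator must therefore be a multiple of its denominator. As $M$ is positive this makes $u$ constant, that is zero in $V$. So $k=0$.

*Step 3: absolute continuity.* Take admissible $\mu_1,\dots,\mu_r$ whose total masses form a basis. Let $\nu$ be the determinant of the matrix of their components, with convolution as the product. Its total mass is non-zero, and $\nu\ll P$ by (8).

By Cramer's rule, $\partial_a\nu=\sum_j\mathrm{cof}_{aj}*\operatorname{div}\mu_j$, which is a finite measure. Translation by $h$ therefore moves $\nu$ by $O(|h|)$ in total variation. So $\nu$ is the limit in total variation of its mollifications, and is absolutely continuous.

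It follows that the absolutely continuous part of each $P_\sigma$ has positive mass. Let $\alpha>0$ be the least of these masses. One absolutely continuous term in (2) makes the sum absolutely continuous, so $\alpha\ge1-e^{-c\alpha}$. Hence $\alpha\ge1-p$. On the other hand $X_o=0$ when the tree is finite, so $P_\sigma(\{0\})\ge p$. ∎

## V. The Jacobian of the Belief Propagation equations

For a sequence of square matrices $A_n$ of size $O(n)$, define
$$\operatorname{Ld}(A)=\lim_{s\downarrow0}\limsup_{n\to\infty}\frac1{2n}\log\det(A^{\mathsf T}A+s).$$
A perturbation of squared Hilbert–Schmidt norm $o(n)$ does not change this quantity. By concavity of $\log\det$,
$$\log\det(UAA^{\mathsf T}U^{\mathsf T}+s)\le2\log|\det U|+\log\det(AA^{\mathsf T}+\sqrt s)+\sqrt s\,\|U^{-1}\|_{\rm HS}^2.$$
So if $\|U^{-1}\|_{\rm HS}^2$ and $\|U'^{-1}\|_{\rm HS}^2$ are $O(n)$, then
$$\operatorname{Ld}(UAU')\le\operatorname{Ld}(A)+\limsup_n n^{-1}\log|\det UU'|.\tag{10}$$

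**Proposition 5.** Consider graphs with messages $x$ that converge locally to a Poisson($c$) Galton–Watson tree whose messages satisfy (1). Assume that $|x_{i\to j}|\le Cd_i$, and that $n^{-1}\sum_ie^{Kd_i}$ is bounded for each $K$. Let $B=DF(x)$. Then $\operatorname{Ld}(I-B)\le0$. The inequality is strict if the limit is the cavity process of an unstable solution.

### A. Reduction to a Gaussian model

For $e=(i\to j)$, consider the law on pairs of labels proportional to $\pi_\sigma e^{x_e(\sigma)}M_{\sigma\tau}e^{x_{\bar e}(\tau)}$. Let $C_e$ be the covariance form of its first marginal, viewed as a positive matrix on $V$. The maps $Df(x_e)$ and $Df(x_{\bar e})$ are the two conditional expectation operators of this law. Hence
$$R_e:=C_{\bar e}^{1/2}\,Df(x_e)\,C_e^{-1/2}\quad\text{satisfies}\quad R_{\bar e}=R_e^{\mathsf T},\qquad\|R_e\|\le b.$$
The bound holds because $R_eR_e^{\mathsf T}$ is conjugate to $Df(x_e)Df(x_{\bar e})$, whose spectral radius is at most $b^2$.

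We have $\|C_e^{-1}\|\le e^{Cd_i}$, and in the limit $C_e$ depends only on the tail $i$ of $e$. Conjugate $B$ by $\operatorname{diag}(C_e^{1/2})$ and use (10). Up to an error of squared Hilbert–Schmidt norm $o(n)$, we may then assume
$$(Bu)_{i\to j}=\sum_{k\in\partial i\setminus j}R_{k\to i}u_{k\to i}.$$

We now follow the proof of the Ihara–Bass formula, as in [19]. Set
$$(Ju)_e=R_{\bar e}u_{\bar e},\qquad(\mathsf Ku)_i=\sum_kR_{k\to i}u_{k\to i},\qquad(\mathsf Sv)_{i\to j}=v_i,$$
so that $I-B=I+J-\mathsf S\mathsf K$. The matrix $I+J$ has one block per edge,
$$\Sigma_{ij}=\begin{pmatrix}I&R_{j\to i}\\R_{i\to j}&I\end{pmatrix}.$$
The two Schur complements of $\begin{pmatrix}I+J&\mathsf S\\\mathsf K&I\end{pmatrix}$ are $I-B$ and
$$H=I+\sum_{ij}(\Sigma_{ij}^{-1}-I),$$
where the term $ij$ acts on the coordinates of $i$ and $j$. The elimination matrices are unipotent, and they and their inverses have squared Hilbert–Schmidt norm $O(n)$. By (10),
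$$\operatorname{Ld}(I-B)\le\operatorname{Ld}(H)+\tfrac c2\,\mathbb E\log\det\Sigma_{ij}.\tag{11}$$
Here and below, expectations refer to the limit tree, rooted at a vertex $o$ or at an edge $ij$.

### B. A Bethe formula for the determinant

On a finite tree, $H$ is the precision matrix of the Gaussian Markov chain $(\xi_v)$ with edge covariances $\Sigma_{ij}$. In particular it is positive. Suppose each $\xi_v$ is observed with Gaussian noise of variance $1/z$. Integrating out the leaves shows that the conditional covariance of $\xi_o$ is $(H+z)^{-1}_{oo}=(I+a_o)^{-1}$, where
$$a_{i\to j}=\mathcal T_z(a)_{i\to j}:=zI+\sum_{k\in\partial i\setminus j}y_{k\to i},\qquad a_o=zI+\sum_{k\in\partial o}y_{k\to o},\tag{12}$$
$$y_e=R_e\,a_e(I+A_ea_e)^{-1}R_e^{\mathsf T},\qquad A_e=I-R_e^{\mathsf T}R_e.$$
The map $a_e\mapsto y_e$ is increasing and concave on positive semidefinite matrices. It satisfies $\|y_e\|\le b^2\|a_e\|$ and $\|y_e\|\le b^2/(1-b^2)$.

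On the limit tree, let $a(z)$ be the smallest solution of (12), obtained by iterating from zero. It is increasing and concave in $z$, and $\|a_{i\to j}(z)\|\le z+Cd_i$.

The spectral measure of $H$, normalized by $n$, converges to a measure $\mu$ on $[0,\infty)$ with
$$\int\frac{\mu(d\lambda)}{\lambda+z}=\mathbb E\operatorname{tr}\big(I+a_o(z)\big)^{-1}.$$
To see this, first delete the edges at vertices of degree larger than $d$. The moments then converge to those of a bounded operator on the limit tree. This operator is a strong limit of the operators of finite subtrees, so it is positive and its resolvent is given by the smallest solution of (12) on the truncated tree. Now let $d\to\infty$. The deletion has vanishing normalized rank, and the truncated solutions increase to $a(z)$.

Since $\|H\|_{\rm HS}^2=O(n)$, we obtain $\operatorname{Ld}(H)=\int\log\lambda\,d\mu$.

We evaluate this integral through the Bethe functional of the Gaussian model; see [22] for a formula of this kind on periodic trees. Let
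$$\mathcal F_z(a)=\mathbb E\log\det(I+a_o)+\tfrac c2\,\mathbb E\big[\log\det(I+A_ea_e)-\log\det(I+a_e+y_{\bar e})\big].$$
The bracket is symmetric under $e\leftrightarrow\bar e$. Indeed, Gaussian integration in either order gives
$$\det\big(I+\Sigma_{ij}(a_e\oplus a_{\bar e})\big)=\det(I+A_{\bar e}a_{\bar e})\det(I+a_e+y_{\bar e})=\det(I+A_ea_e)\det(I+a_{\bar e}+y_e).$$
Using this symmetry, the variation of $\mathcal F$ is
$$d\mathcal F=\mathbb E\operatorname{tr}(I+a_o)^{-1}dz+c\,\mathbb E\operatorname{tr}\Big[dy_{\bar e}\Big((I+\mathcal T_z(a)_e+y_{\bar e})^{-1}-(I+a_e+y_{\bar e})^{-1}\Big)\Big].\tag{13}$$
By concavity, $a(z)$ is locally Lipschitz with derivative between $0$ and $a(z)/z$, so (13) can be integrated along it. The second term vanishes on this path. As $z\to\infty$, the quantity $\mathcal F_z(a(z))-r\log z$ tends to $\frac c2\mathbb E\log\det\Sigma_{ij}$. Therefore
$$\mathcal F_z(a(z))=\int\log(\lambda+z)\,d\mu+\tfrac c2\,\mathbb E\log\det\Sigma_{ij}.$$
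As $z\downarrow0$, $a(z)$ decreases to a fixed point $a^*$ of $\mathcal T_0$. With (11) this gives
$$\operatorname{Ld}(I-B)\le\mathcal F_0(a^*).\tag{14}$$

### C. The sign

We claim that $\mathcal F_0(a^*)\le0$, with equality only if $a^*=0$. Apply (13) with $z=0$ along the segment $\lambda a^*$, $0\le\lambda\le1$, starting from $\mathcal F_0(0)=0$. By concavity,
$$E_e:=\mathcal T_0(\lambda a^*)_e-\lambda a_e^*\succeq0,$$
and $dy_{\bar e}/d\lambda\succeq0$. So the derivative is non-positive.

Suppose it vanishes at some $\lambda\in(0,1)$. With $N=a^{1/2}Aa^{1/2}$ we have
$$y(\lambda a)=\lambda Ra^{1/2}(I+\lambda N)^{-1}a^{1/2}R^{\mathsf T}.$$
Thus $y(\lambda a)$, its derivative in $\lambda$, and $y(\lambda a)-\lambda y(a)$ all have the same range as $y(a)$. In particular $E_e$ and $a_e^*$ have the same kernel.

Let $v$ lie in the range of $y_{\bar e}$. The two inverses in (13) must agree on $v$; call their common value $w$. Then $E_ew=0$, so $a^*_ew=0$, and so $w=(I+y_{\bar e})^{-1}v$. Such vectors $w$ fill the range of $y_{\bar e}$. Hence $a^*_ey_{\bar e}=0$ almost surely.

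It follows that, for $a^*$, the matrices $y_{k\to i}$ entering a vertex have mutually orthogonal ranges. Then $\|a^*_{i\to j}\|=\max_{k\ne j}\|y_{k\to i}\|$. The essential supremum of $\|y_e\|$ is finite and at most $b^2$ times itself. So $a^*=0$, and the claim is proved.

It remains to show that $a^*\ne0$ for the cavity process when $\kappa>1$. Let $R_{uv}=\operatorname{Cov}(\xi_u,\xi_v)$, which is the product of the matrices $R_e$ along the path. The argument that gave $\|R_e\|\le b$ gives $\|R_{uv}\|\le\omega_{uv}$, because reversing a path does not change $\omega$.

Suppose that $X_v$ and the side message at $o$ both vanish. Given $\omega_{ov}$, this has probability at least $e^{-2c}$. On this event $R_{ov}$ equals $Df_{T_v}(0)$ up to bounded factors with bounded inverses, so $\|R_{ov}\|\ge\omega_{ov}/C$ by (6).

For good $t$, let $\xi'_v$ be independent standard Gaussian noises and consider the linear estimator
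$$\hat\xi=S_t^{-1}\sum_{|v|=t}R_{ov}\big(\xi_v+z^{-1/2}\xi'_v\big).$$
Lemma 2 gives
$$\mathbb E[\xi_o\cdot\hat\xi]\ge1/C,\qquad\mathbb E|\hat\xi|^2\le C+\frac{C}{zS_t}.$$
Let $t\to\infty$. By Cauchy–Schwarz, the variance of $\xi_o$ explained by the observations, which is $\mathbb E\operatorname{tr}[I-(I+a_o(z))^{-1}]$, is bounded below uniformly in $z>0$. Hence $a^*\ne0$, and Proposition 5 follows from (14). ∎

## VI. Proof of Theorem 2

### A. A random graph has few approximate fixed points

Let $\mathcal A$ be a finite alphabet. Let $\nu_\sigma$ be positive laws on $\mathcal A$, and let $k(y\mid y_1,\dots,y_m)$ be a positive probability kernel, symmetric in its inputs. To a marking $y$ of the directed edges by $\mathcal A$ we give the weight
$$w(y)=\prod_{i\to j}k\big(y_{i\to j}\mid(y_{l\to i})_{l\in\partial i\setminus j}\big).$$
Let $\rho_y$ be the empirical law of $(\sigma_i,\sigma_j,y_{i\to j},y_{j\to i})$, and put
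$$\mathcal I(y)=\sum_{\sigma,\tau}\rho_y(\sigma,\tau)\,\mathrm{KL}\big(\rho_y(\cdot\mid\sigma,\tau)\,\|\,\nu_\sigma\otimes\nu_\tau\big).$$

A *$(t,d)$-test* is a function $\psi$, with values in $[0,1]$, of the radius-$t$ neighbourhood of a directed edge. It may depend on the labels, on the two marks of that edge, and on the marks pointing towards it. It must vanish unless the neighbourhood is a tree with degrees at most $d$.

Write $\psi(y)$ for its average over the directed edges. Write $\psi^*$ for its mean on the edge-rooted Galton–Watson tree, when the outermost marks are independent with laws $\nu_\sigma$ and are propagated inwards by $k$.

**Lemma 6.**

(i) For every $\eta>0$, w.h.p. $\sum_{\mathcal I(y)\le\eta}w(y)\le e^{c\eta n}$.

(ii) Given $t$, $d$ and $\beta>0$, there is $\gamma>0$, independent of $\mathcal A$, $\nu$ and $k$, such that for each $(t,d)$-test, w.h.p.,
$$\sum_{\mathcal I(y)\le\gamma,\ |\psi(y)-\psi^*|>\beta}w(y)\le e^{-\gamma n}.$$

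The proof is in the Appendix. We now show that a realization of an unstable solution would violate one of these two bounds.

### B. Preparation

Suppose Theorem 2 fails for $P$. A diagonal argument gives deterministic labelled graphs, along a subsequence of $n$, with messages $x$ such that $\mathrm{err}(x)\to0$ and the edge law tends to $\Pi_P$.

We may also require each of countably many w.h.p. properties to hold for all large $n$. We require local convergence and bounded exponential moments of the degrees. We also require the conclusions of Lemma 6 for the alphabets and kernels defined below, for rational $\beta$ and $\eta$, and for a countable family of Lipschitz tests that determines laws.

Call $i\to j$ *dead* if deleting the edge $ij$ leaves $i$ in a tree component that avoids $j$ and has at most $m_n$ vertices. Call it *live* otherwise. Let $m_n\to\infty$ so slowly that the fraction of dead edges tends to $p$.

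On dead edges $x_e$ tends to $0$ in empirical measure, by induction from the leaves. Set $x_e=0$ there, and also wherever $|x_e-F_e(x)|>1$. This preserves our assumptions and ensures $|x_{i\to j}|\le Cd_i$.

Along a subsequence, the graphs with their messages converge locally, and (1) holds exactly in the limit. By Proposition 4, in the limit an edge is dead exactly when its message is zero.

Let $D$ be the restriction of $I-B$ to the live edges, and let $N$ be its size. Only dead edges feed a dead edge, and they do so acyclically. So
$$I-B=\begin{pmatrix}A&0\\A'&D\end{pmatrix}=\begin{pmatrix}A&0\\A'&I\end{pmatrix}\begin{pmatrix}I&0\\0&D\end{pmatrix},\qquad\det A=1,$$
and (10) gives
$$\operatorname{Ld}(D)\le\operatorname{Ld}(I-B).\tag{15}$$

### C. Perturbing the fixed point

Let $s$ and $\delta$ be reciprocals of integers. Limits are taken in the order $n\to\infty$, then $\delta\to0$, then $s\to0$. Terms $o_\delta(1)$ may depend on $s$.

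Let $u$ be a centred Gaussian vector on the live edges, extended by zero, with covariance
$$\Sigma=(D^{\mathsf T}D+s)^{-1}+sI,\qquad sI\preceq\Sigma\preceq KI,\qquad K=s+1/s.$$
For $v\in V$, let $[v]$ be the nearest point of the lattice $\delta^2\mathbb Z^r$ if that point has norm at most $1/\delta$, and a symbol $\infty$ otherwise. The alphabet $\mathcal A$ consists of these values and a further symbol $*$. Both special symbols count as $0$ when a numerical value is needed. Define the random marking
$$Y_e=[x_e+\delta u_e]\ \text{ if $e$ is live},\qquad Y_e=*\ \text{ if $e$ is dead}.$$

Let $\xi$ be a standard Gaussian vector. We choose the kernel and the reference laws as follows.

- The kernel $k$ outputs $*$ if all its inputs are $*$, and $[\sum_lf(y_l)+\delta\xi]$ otherwise.
- To sample $\nu_\sigma$, draw $X\sim P_\sigma$. Output $*$ if $X=0$, and $[X+\delta\sqrt K\xi]$ otherwise.

Both are then mixed, with weight $\delta$, with the uniform law on $\mathcal A$.

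*Opposite marks remain almost independent.* Pass to a subsequence along which the empirical law of the labels, $x_e$, $x_{\bar e}$ and the covariance of $(u_e,u_{\bar e})$ converges, for each $s$. This defines random variables $(X,X',U,U')$ whose law does not depend on $\delta$.

The mean of $\rho_Y$ converges to the law $\rho^\delta$ of the labels together with $([X+\delta U],[X'+\delta U'])$, where dead coordinates are marked $*$. The convergence also holds in probability. This follows from the Gaussian Poincaré inequality, since $\Sigma\preceq KI$, after approximating indicators of cells by Lipschitz functions, which $\Sigma\succeq sI$ allows.

Given the labels, $(X,X')$ has law $P_\sigma\otimes P_\tau$. The bounds on $\Sigma$ then show that the density of $\rho^\delta(\cdot\mid\sigma,\tau)$ with respect to $\nu_\sigma\otimes\nu_\tau$ is at most $(K/s)^r(1-\delta)^{-2}$.

By Proposition 4, the live coordinates of $(X,X')$ and their perturbations have a joint density $h(x,u)$. Continuity of translations in $L^1$ gives
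$$\iint|h(x-\delta u,u)-h(x,u)|\,dx\,du\to0.$$
So the perturbation changes the law of $(X,X')$ by $o_\delta(1)$ in total variation. The same is true of the perturbation that defines $\nu_\sigma\otimes\nu_\tau$. These two laws are thus close in total variation, with a bounded density ratio. Hence
$$\mathcal I(Y)\le o_\delta(1)\quad\text{with probability tending to one}.\tag{16}$$

*The entropy of $Y$.* Let $\tilde Y$ be the rounded vector before the symbol $\infty$ is introduced. Its Shannon entropy $\mathsf H(\tilde Y)$ is at least the differential entropy of $\delta u$ minus the logarithm of the cell volume $\delta^{2N}$.

Let $p_e=\mathbb P(Y_e=\infty)$. The average of the $p_e$ is $O(\delta^2)$ by Chebyshev's inequality. Bounding the entropy of a lattice variable by its second moment gives
$$\mathsf H(\tilde Y_e\mid Y_e)\le Cp_e\log\frac{CK}{\delta^2p_e}.$$
By concavity these terms sum to $n\,o_\delta(1)$. Therefore
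$$\mathsf H(Y)\ge\tfrac12\log\det\Sigma+N\log\frac{\sqrt{2\pi e}}{\delta}-n\,o_\delta(1).\tag{17}$$

*The weight of $Y$.* We always have $-\log k\le C\log(1/\delta)$. We use this crude bound on three kinds of edges:

- those with $|x_e-F_e(x)|>\delta^2$, which number $o(n)$;
- live edges with no live input, which number $o(n)$;
- edges whose mark, or one of whose inputs, is $\infty$. By Cauchy–Schwarz their mean number is $O(\delta n)$.

Each dead edge contributes $O(\delta)$ to $-\log w$. On the remaining live edges, Taylor's formula gives
$$Y_e-F_e(Y)=\delta(Du)_e+O\Big(\delta^2\Big(1+\sum_{e'\text{ feeding }e}(1+|u_{e'}|^2)\Big)\Big).$$
Integrate the Gaussian density of $k$ over the cell of $Y_e$, and sum over $e$ using the moment bounds on the degrees. This gives
$$-\mathbb E\log w(Y)\le N\log\frac{\sqrt{2\pi}}{\delta}+\tfrac12\mathbb E|Du|^2+n\,o_\delta(1)+o(n).\tag{18}$$
Moreover $\mathbb E|Du|^2\le N+s\|D\|_{\rm HS}^2\le N+Csn$, with $C$ independent of $s$.

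Now let $\mathcal G_n$ be any set of markings with $\mathbb P(Y\in\mathcal G_n)\to1$. The Gibbs variational inequality gives
$$\log\sum_{y\in\mathcal G_n}w(y)\ge\mathsf H(Y)+\mathbb E\log w(Y)-o(n).$$
Inserting (17) and (18), the terms in $N$ cancel:
$$\liminf_n\frac1n\log\sum_{y\in\mathcal G_n}w(y)\ge-\limsup_n\frac1{2n}\log\det(D^{\mathsf T}D+s)-Cs-o_\delta(1).\tag{19}$$
As $\delta\to0$ and then $s\to0$, the right side tends to $-\operatorname{Ld}(D)$.

### D. The contradiction

Suppose first that the local limit of $x$ is not the cavity process. Then some Lipschitz test $\psi$ has means under these two laws that differ by more than $3\beta$, for a rational $\beta>0$. Let $\gamma$ be given by Lemma 6(ii).

For fixed $s$ and small $\delta$, the number $\psi^*$ is within $\beta$ of the cavity mean. Since $|u|^2=O(n)$ with probability tending to one, $\psi(Y)$ is within $\beta$ of the other mean. By (16), the set in Lemma 6(ii) is therefore an allowed choice of $\mathcal G_n$. As $\gamma$ does not depend on $s$ or $\delta$, (19) gives $\operatorname{Ld}(D)\ge\gamma>0$. This contradicts (15) and the first assertion of Proposition 5.

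So the limit is the cavity process, and $\operatorname{Ld}(D)<0$ by (15) and the second assertion. But (16), (19) and Lemma 6(i) give $-\operatorname{Ld}(D)\le c\eta$ for every $\eta>0$. This is again a contradiction. ∎

## VII. Marginal solutions and coexistence

We prove parts (b) and (c) of Theorem 3. Let $\mathcal B$ be the separable Banach space $C^3(\Omega)$ modulo affine functions, with norm $\|\cdot\|_3$. Its unit ball is totally bounded for $\|\cdot\|_2$. Differences of elements of $\mathcal M$ belong to $\mathcal B^*$.

### A. Two properties of the linearized recursion

**Lemma 7.** Let $P$ be a solution with $\kappa\le1$. Let $Q_m\to P$ be elements of $\mathcal M$ carried by the interior, let $c_m\to c'\in[0,c]$, and put $L_m=c_mK_{Q_m}$. Suppose that $\Xi_m\in\mathcal B^*$ have norm one and that $\|\Xi_m-L_m^*\Xi_m\|\to0$. Then every weak-$*$ limit point $\Xi$ is non-zero and satisfies $\Xi=(c'/c)L^*\Xi$.

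*Proof.* The equation holds because $L_m\to(c'/c)L$ strongly. The quantity $S_t$ is continuous in $(c,Q)$, and $b^tS_t\to0$ at $P$. So by (4) we can fix $t$ such that, for large $m$,
$$\|L_m^tg\|_3\le\tfrac14\|g\|_3+C'\|g\|_2.$$
Choose a finite net $(g_j)$ in the unit ball of $\mathcal B$ such that every $g$ in the ball has $C'\|g-g_j\|_2\le\frac14$ for some $j$. Then
$$|\langle\Xi_m,g-g_j\rangle|\le\|L_m^t(g-g_j)\|_3+o(1)\le\tfrac34+o(1).$$
Hence $\max_j|\langle\Xi_m,g_j\rangle|\ge\frac14-o(1)$. ∎

**Lemma 8.** Let $P$ be marginal and non-degenerate. Then $\ker(1-L)$ in $\mathcal B$ is spanned by a uniformly convex function $g_*$, and $\ker(1-L^*)$ is one-dimensional.

*Proof.* By Hennion's theorem [23], an estimate of the form (4) bounds the essential spectral radius of $L$ by $\lim(b^tS_t)^{1/t}=b<1$. An operator that preserves a closed generating cone, and whose essential spectral radius is below its spectral radius, has a leading eigenvector in that cone [24]. So there is a convex, non-affine $g_*$ with $Lg_*=g_*$.

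We claim that a convex $g=Lg$ whose Hessian degenerates somewhere is affine. Let $\mathcal N$ be the set of non-parallel pairs $(\ell,u)$, with $\ell\ge0$, such that $\nabla^2g(\ell)[u,u]=0$. By convexity and $g=Lg$, this set is invariant under $\operatorname{diag}(\ell')M$ for every $\ell'$ in the support of $P$.

Take one pair in $\mathcal N$, and let $(\tilde\ell,\tilde u)$ be its image under $M$. By non-degeneracy, the bivectors $(\ell'\tilde\ell)\wedge(\ell'\tilde u)$ span all $e_\sigma\wedge e_\tau$ with $\tilde u_\sigma/\tilde\ell_\sigma\ne\tilde u_\tau/\tilde\ell_\tau$. These pairs $\{\sigma,\tau\}$ form a connected graph on the labels. Fix finitely many $(\ell^k,u^k)\in\mathcal N$, with $\ell^k\in\Omega$, whose bivectors have this span.

Let $\varphi$ be the map associated with $T_t$. By (6), each $D\varphi(\ell)u$ with $|u|\le1$ is a combination of the vectors $w_k=D\varphi(\ell^k)u^k$ with bounded coefficients. Almost surely $w_k$ is a null vector of $\nabla^2g(\varphi(\ell^k))$. Since $\nabla^2g$ is Lipschitz and positive semidefinite, the expression (5) is at most $CZ(T_t)\,\omega(T_t)^3$. So $\|g\|_2=\|L^tg\|_2\le Cb^tS_t\to0$, which proves the claim.

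In particular $g_*$ is uniformly convex. Given another non-zero eigenfunction $g$, we can choose $\lambda$ so that $g_*-\lambda g$ is convex with a Hessian that degenerates somewhere. It is then zero in $\mathcal B$. The statement on $L^*$ follows because $1-L$ is Fredholm of index zero. ∎

### B. Proof of Theorem 3(b)

The trivial solution is marginal only at $c_{\rm KS}$. Let $P$ be a non-trivial marginal solution at degree $c_0$; it is non-degenerate by (a). Consider pairs of solutions $(c,Q)$ and $(c',Q')$ that tend to $(c_0,P)$.

Apply (3) to $g_*$. We have $cK_{\bar Q}g_*\to g_*$ in $\mathcal B$, and $\langle P-\delta_{\mathbf 1},g_*\rangle>0$ by strict convexity. Hence
$$|c'-c|=o(\|Q'-Q\|).\tag{20}$$
By (3) again, Lemma 7 applies to $(Q'-Q)/\|Q'-Q\|$. Its limit points are non-zero elements of the line $\ker(1-L^*)$.

Choose $g_1\in C^3(\Omega)$ that is not annihilated by this line, and put $a(Q)=\langle Q,g_1\rangle$. Then $\|Q'-Q\|\le C|a(Q')-a(Q)|$ for all solutions in some neighbourhood of $(c_0,P)$.

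In that neighbourhood the degree is thus a Lipschitz function of the real number $a$. By (20), its derivative vanishes at every marginal solution. The points where a function of one real variable has zero derivative are mapped to a null set. Countably many such neighbourhoods cover all non-trivial marginal solutions, so their degrees form a null set.

The equivalence stated in (b) now follows from (a) and Theorems 1 and 2. ∎

### C. Proof of Theorem 3(c)

Order $\mathcal M$ by the convex order, keeping only invariant laws in case (B). By (3), $\Phi_c$ is increasing. Iterating it from the largest law, which reveals the label, gives a largest solution $P^+$.

One of the two given solutions, say $P_1$, differs from $P^+$. The set $\mathcal M_1=\{Q:Q\succeq P_1\}$ is compact, convex and invariant under $\Phi_c$, and it contains at least two fixed points. Suppose they are all stable.

For such a fixed point $P_0$, consider the homotopy
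$$Q\mapsto\Phi_c\big((1-\lambda)P_0+\lambda Q\big),\qquad0\le\lambda\le1.$$
Uniformly in $\lambda$, it has no fixed point near $P_0$ other than $P_0$. Otherwise (3) and Lemma 7 would give a non-zero $\Xi=\lambda L^*\Xi$, which is impossible when $\kappa<1$.

At $\lambda=0$ the map is constant, so $P_0$ is isolated and has fixed-point index $1$. The indices of a continuous self-map of a compact metrizable convex set sum to $1$ [25]. This contradicts the existence of two fixed points.

Some solution in $\mathcal M_1$ is therefore not stable, and by (b) it is unstable. It is non-trivial: either $P_1$ is non-trivial, or $c<c_{\rm KS}$ and the trivial solution is stable. By (a) and Theorem 2 it is not realized. ∎

## VIII. Conclusions

In settings (A) and (B), and at almost every degree, the non-trivial solutions of the cavity equations that describe approximate BP fixed points are exactly the stable ones. The unstable solutions still organize the distributional recursion. On a single instance, they correspond to messages whose law is stationary while their values keep changing.

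Several questions remain. If a BP fixed point has the one-message laws of a non-degenerate unstable solution, Theorem 2 forces its opposite messages to be dependent given the labels. We do not know whether such fixed points exist, nor which equations describe the saddle points of the Bethe free energy. We have also not treated marginal or degenerate solutions, hard constraints, or interactions between more than two variables. The last two would be needed for the hypergraph bicoloring example of [1].

## Appendix: Proof of Lemma 6

Condition on the labels and on the number of neighbours of each label at each vertex. We may assume that the empirical law of these numbers converges to its Poisson limit, with bounded second moments.

The graph is then uniform among the simple graphs with these data. It is a configuration model, with one matching for each pair of labels, conditioned on being simple. That event has probability bounded away from zero [26]. By Markov's inequality it is enough to bound expectations in the configuration model. Let $m\sim cn/2$ be the number of edges.

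*Proof of (i).* An *assignment* $\mathsf s$ gives an incoming and an outgoing mark to every half-edge. Markings of the graph are the assignments that are consistent with the matching, and $w$, $\rho$ and $\mathcal I$ depend only on $\mathsf s$. By Stirling's formula,
$$\mathbb P(\mathsf s\text{ is consistent})\le n^{O(1)}\exp\big(-m\,\mathsf H_\rho(\text{marks}\mid\text{labels})\big).$$

Let $\mathbb Q$ be the law on assignments in which the incoming marks are independent, each with the law $\nu_\tau$ of its sender's label, and the outgoing marks are then drawn from $k$. For an assignment that can be consistent,
$$\mathbb Q(\mathsf s)=w(\mathsf s)\exp\big(m\,\mathbb E_\rho\log(\nu_\sigma\otimes\nu_\tau)\big).$$
Hence
$$w(\mathsf s)\,\mathbb P(\mathsf s\text{ is consistent})\le n^{O(1)}e^{m\mathcal I(\mathsf s)}\,\mathbb Q(\mathsf s).\tag{21}$$
Summing over $\mathsf s$ proves (i).

*Proof of (ii).* The *type* of a half-edge consists of its two labels and two marks. Its *star* consists of its type and the multiset of types of the other half-edges at the same vertex. Let $\Lambda_{\mathsf s}$ be the empirical law of the stars, and let $\Lambda$ be the limit of its $\mathbb Q$-mean. Distances below are in total variation.

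For every $\alpha>0$ there is $\gamma_1>0$, independent of $\mathcal A$, $\nu$ and $k$, such that for large $n$
$$\mathbb Q\big(\|\Lambda_{\mathsf s}-\Lambda\|>\alpha\big)\le e^{-\gamma_1n}.\tag{22}$$
To see this, discard the vertices whose degree exceeds a constant depending on $\alpha$. Then apply Hoeffding's inequality to each of the finitely many sets of remaining stars; the vertices are independent under $\mathbb Q$.

Fix an assignment with $\|\Lambda_{\mathsf s}-\Lambda\|\le\alpha$, and condition on its being consistent. The matching is then uniform within each pair of opposite types. A switching changes $n\psi$ by at most a constant depending on $t$ and $d$. Azuma's inequality for matchings [27] gives
$$\mathbb P\big(|\psi-\mathbb E\psi|>\beta/2\big)\le2e^{-\gamma_2n},\qquad\gamma_2=\gamma_2(t,d,\beta)>0.\tag{23}$$

Up to $o(1)$, the mean $\mathbb E\psi$ is computed on the branching process that describes the exploration of this coloured configuration model [18]. In that process the central edge has a type of law $\rho$. Each edge pointing to the centre then receives a star drawn from $\Lambda_{\mathsf s}$, conditionally on its type.

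We compare this process with the one that defines $\psi^*$. Consider the type of a directed edge, together with the labelled tree behind it and its inward marks up to depth $j$. Let $\Delta_j$ be the distance between the law of this object and the following reference law: independent $\nu$-marks at depth $j$ are propagated by $k$, and the opposite direction carries an independent $\nu$-mark.

Under $\Lambda$, and given the labels, the incoming mark of a half-edge has law $\nu$ and is independent of the outgoing one. Since $\rho$ is symmetric under reversal, $\Delta_0\le3\alpha$.

To pass from depth $j$ to depth $j+1$ we make three replacements.

1. Replace the first star by a sample of $\Lambda$. This costs $\alpha$.
2. Behind each of its other edges, replace the conditional law given the type by the reference conditional law. These two laws differ by at most $2\Delta_j$ on average over $\rho$. Summing over the other edges biases the type by a Poisson factor, so by Cauchy–Schwarz this costs $C\sqrt{\Delta_j+\alpha}$.
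3. Replace the law $\nu$ of the incoming marks on these edges by the law reached after $j$ propagation steps. This costs $C(\Delta_j+\Delta_0)$.

Thus $\Delta_{j+1}\le C\sqrt{\Delta_j+\alpha}$, with $C$ independent of $\mathcal A$, $\nu$ and $k$.

In both processes the two sides of the central edge are independent given its type. So we can choose $\alpha=\alpha(t,\beta)$ such that $|\mathbb E\psi-\psi^*|\le\beta/2$ for large $n$.

By (21), (22) and (23), the expectation of the sum in (ii) is at most
$$n^{O(1)}e^{m\gamma}\big(e^{-\gamma_1n}+2e^{-\gamma_2n}\big).$$
Taking $\gamma=\min(\gamma_1,\gamma_2)/(c+2)$ completes the proof. ∎

## References

1. F. Ricci-Tersenghi, G. Semerjian, L. Zdeborová, *Typology of phase transitions in Bayesian inference problems*, Phys. Rev. E 99, 042109 (2019).
2. A. Decelle, F. Krzakala, C. Moore, L. Zdeborová, Phys. Rev. E 84, 066106 (2011).
3. M. Mézard, A. Montanari, *Reconstruction on trees and spin glass transition*, J. Stat. Phys. 124 (2006).
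4. A. Sly, *Reconstruction for the Potts model*, Ann. Probab. 39 (2011).
5. E. Mossel, A. Sly, Y. Sohn, *Exact phase transitions for stochastic block models and reconstruction on trees*, STOC (2023).
6. Q. Yu, Y. Polyanskiy, *Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations*, IEEE Trans. Inf. Theory 70 (2024).
7. A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang, T. Kapetanopoulos, *Charting the replica symmetric phase*, Commun. Math. Phys. 359 (2018).
8. S. Liu, S. Mohanty, P. Raghavendra, *On statistical inference when fixed points of belief propagation are unstable*, arXiv:2101.10882.
9. A. Coja-Oghlan, W. Perkins, *Belief Propagation on replica symmetric random factor graph models*, arXiv:1603.08191.
10. A. Coja-Oghlan, O. Cooley, M. Kang, J. Lee, J. B. Ravelomanana, *The sparse parity matrix*, arXiv:2107.06123.
11. J. R. L. de Almeida, D. J. Thouless, J. Phys. A 11, 983 (1978).
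12. Y. Kabashima, *A CDMA multiuser detection algorithm on the basis of belief propagation*, J. Phys. A 36 (2003).
13. D. Aldous, A. Bandyopadhyay, *A survey of max-type recursive distributional equations*, Ann. Appl. Probab. 15 (2005).
14. A. J. Bray, M. A. Moore, *Metastable states in spin glasses*, J. Phys. C 13 (1980).
15. Z. Fan, S. Mei, A. Montanari, *TAP free energy, spin glasses and variational inference*, Ann. Probab. 49 (2021).
16. T. Plefka, J. Phys. A 15, 1971 (1982).
17. Á. Backhausz, B. Szegedy, *On the almost eigenvectors of random regular graphs*, Ann. Probab. 47 (2019).
18. C. Bordenave, P. Caputo, *Large deviations of empirical neighborhood distribution in sparse random graphs*, Probab. Theory Relat. Fields 163 (2015).
19. Y. Watanabe, K. Fukumizu, *Graph zeta function in the Bethe free energy and loopy belief propagation*, NIPS (2009).
20. G. Birkhoff, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc. 85 (1957).
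21. C. Stein, *Approximate Computation of Expectations*, IMS (1986).
22. J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig, B. Simon, *A useful formula for periodic Jacobi matrices on trees*, Proc. Natl. Acad. Sci. 121 (2024).
23. H. Hennion, *Sur un théorème spectral et son application aux noyaux lipchitziens*, Proc. Amer. Math. Soc. 118 (1993).
24. R. D. Nussbaum, *Eigenvectors of nonlinear positive operators and the linear Krein–Rutman theorem*, Lecture Notes in Math. 886 (1981).
25. A. Granas, J. Dugundji, *Fixed Point Theory*, Springer (2003).
26. S. Janson, *The probability that a random multigraph is simple, II*, J. Appl. Probab. 51A (2014).
27. N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics (1999).
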